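\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\range}{\mathcal{R}}
\newcommand{\eP}{e^{\mathrm P}}
\newcommand{\eD}{e^{\mathrm D}}

\title{A Short Proof of the Comparison Between Spectrally Preconditioned
and Deflated Conjugate Gradients on Perturbed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reuse of the $k$ leading eigenpairs of a symmetric
positive-definite matrix $A$, with eigenvalues
$\lambda_1\geq\dots\geq\lambda_n$, in a system with matrix $A+tE$, where $E$ is
symmetric. Diouane, G\"urol, Mouhtal, and Orban proved that, for small $t$, the
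squared energy-norm error of the conjugate gradient (CG) method with a scaled
spectral preconditioner at iteration $\ell+1$ is at most an explicit multiple of
that of deflated CG at iteration $\ell$, plus a remainder of order $t^2$. We give
a short proof of their theorem, in which one algebraic recurrence replaces all
perturbation expansions of eigenvalues and eigenvectors. As in the original
result, arithmetic is exact, the scaling parameter lies in
$[\lambda_n,\lambda_k]$, and both methods use the same initial guess, whose
residual for $A$ is orthogonal to the reused eigenvectors. The proof requires
neither simple eigenvalues nor a gap between the scaling parameter and the
spectrum. It gives explicit constants on every interval $0\leq t\leq t^\ast$ with
$0<t^\ast\|E\|_2<\lambda_n$.
\end{abstract}

\noindent\textbf{Key words.} conjugate gradient, deflation, spectral
preconditioner, orthogonal projection, perturbation bound.

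\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 65F15

\section{Introduction}

We are concerned with symmetric positive-definite (SPD) systems that are solved
one after another by the conjugate gradient (CG) method~\cite{HS}. When the matrix
changes little between solves, eigenpairs computed for one system remain useful
for the next; see, for instance,~\cite{Parks,SYEG}. A model for this situation is
the system $A(t)x=b$ with $A(t)=A+tE$, where the $k$ leading eigenpairs of $A$ are
known and $E$ is symmetric.

Deflated CG~\cite{Nicolaides,SYEG,FV} uses the known eigenvectors to project the
system, at the price of $k$ products with $A(t)$ before the first iteration. A
spectral preconditioner~\cite{GG,GST} is built from the eigenpairs alone and
avoids these products. Its scaled version~\cite{DGMOa} moves the $k$ selected
eigenvalues of $A$ to a point $\theta$, called the scaling parameter.

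Both techniques have been analyzed with inexact spectral data. Kahl and
Rittich~\cite{KR} bound the effective condition number of deflated CG under a
change of the deflation subspace. Giraud and Gratton~\cite{GG} estimate the
eigenvalues of the preconditioned matrix, and Elzayyadi and Tabeart~\cite{ET}
examine how $\theta$ affects the sensitivity of the preconditioner. For GMRES,
Sifuentes, Embree, and Morgan~\cite{SEM} compare the residuals of two nearby
problems through resolvent estimates and apply the result to approximate deflation.

Diouane, G\"urol, Mouhtal, and Orban compared the errors of preconditioned CG (PCG)
and deflated CG directly, first for $t=0$ in~\cite{DGMOa} and then for small $t$
in~\cite[Theorem~3.8]{DGMOb}. The latter theorem bounds the squared PCG error at
iteration $\ell+1$ by a multiple of the squared deflated CG error at iteration
$\ell$, plus an $O(t^2)$ remainder with explicit dependence on $\ell$. Its proof,
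the only one we know of, establishes a remainder estimate for simple eigenpairs,
expands the eigenpairs of the projected and preconditioned matrices, and matches
the coefficients of the initial residuals in the two eigenbases. A Schur
complement enclosure and a mean value argument then complete the estimate. These
steps need the eigenvalues of $A$ to be simple and $\theta$ to be separated from
the nondeflated ones.

Our purpose is to prove the same inequality without perturbing any eigenvector. In
a suitable inner product, PCG works with a self-adjoint operator $T$, and deflated
CG works with the compression of $T$ to the range of an orthogonal projector
$I-Q$. Put $G=I-T/\theta$. A direct computation gives $QG=O(t)$, so that
\[
GQG=(QG)^\ast(QG)=O(t^2).
\]
After multiplication by $G$, which costs one PCG iteration, a step with $T$ and a
step with its compression differ only by a multiple of $GQG$. Summing over the
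steps proves the theorem. We keep the hypotheses of~\cite{DGMOb} that
$\theta\in[\lambda_n,\lambda_k]$ and that the common initial guess has a residual
orthogonal to the selected eigenvectors. The two separation hypotheses are not
needed, the constants are explicit, and $t$ may range over any $[0,t^\ast]$ with
$0<t^\ast\|E\|_2<\lambda_n$.

Several ingredients come from earlier work. From~\cite{DGMOb} we take the test
polynomial, namely the residual polynomial of deflated CG times $1-\lambda/\theta$,
and the use of Ritz values to bound its factors. The description of deflation by
orthogonal projections is standard~\cite{SYEG,TNVE,GGLN,KR}. That a weak coupling
between two subspaces acts only at second order is familiar from quadratic residual
bounds for eigenvalues~\cite{Mathias}. Our contribution is the
recurrence~\eqref{eq:recurrence} and its use in this comparison.

Section~\ref{sec:def} describes the residuals of deflated CG.
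Section~\ref{sec:pert} expresses both methods through $T$, bounds $QG$, proves the
comparison, and discusses the scaling parameter. Section~\ref{sec:conclusion}
concludes.

\medskip
\noindent\textbf{Notation:}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\range(X)$ for the
range of $X$, and $\|v\|_X=(v^\top Xv)^{1/2}$ when $X$ is SPD. The SPD matrix
$A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_n>0$,
possibly repeated, and orthonormal eigenvectors $s_1,\dots,s_n$. For
$1\leq k\leq n-1$, we put $S_k=[s_1,\dots,s_k]$ and
$\Lambda_k=\diag(\lambda_1,\dots,\lambda_k)$. The set $\mathbb P_m(0)$ consists of
the real polynomials $p$ with $\deg p\leq m$ and $p(0)=1$. Arithmetic is exact
throughout.

\section{Deflated conjugate gradient in residual form}
\label{sec:def}

The proofs rely on two classical properties of CG~\cite{HS,SV,LS}. Let $C$ be an
SPD operator on a finite-dimensional Euclidean space, let $u_m$ be the CG iterates
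for $Cu=f$, and let $g_m=f-Cu_m$. Then
\begin{align}
\|C^{-1}f-u_m\|_C&=\min_{p\in\mathbb P_m(0)}\|p(C)g_0\|_{C^{-1}},
\label{eq:cgmin}\\
g_m&=(I-C/\xi_m)\cdots(I-C/\xi_1)\,g_0,
\label{eq:cgritz}
\end{align}
where $\xi_1,\dots,\xi_m$, the Ritz values at step $m$, lie between the extreme
eigenvalues of $C$. Once CG has reached the solution, we keep the iterate fixed.
Both formulas then hold for all $m$, with the additional $\xi_j$ chosen arbitrarily
in the same interval.

Let $M$ be SPD and $x^\ast=M^{-1}b$. We equip $\mathbb R^n$ with the inner product
\[
\langle u,v\rangle:=u^\top M^{-1}v.
\]
The norm $\|\cdot\|$ without a subscript, for vectors and for operators, refers to
this inner product, as do adjoints and orthogonal projectors. In particular,
$\|x^\ast-x\|_M=\|b-Mx\|$.

For $W\in\mathbb R^{n\times k}$ of rank $k$, set
\[
Q:=MW(W^\top MW)^{-1}W^\top,\qquad P:=I-Q,\qquad \widehat M:=PM.
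\]
Deflated CG runs CG on $\widehat Mz=Pb$ from a vector $z_0$ and converts the
iterates $z_\ell$ into
\begin{equation}\label{eq:xD}
x^{[\mathrm D]}_\ell:=W(W^\top MW)^{-1}W^\top b+P^\top z_\ell.
\end{equation}
The next lemma is standard (compare~\cite[Section~2]{KR}); we include its proof.

\begin{lemma}\label{lem:def}
The following statements hold.
\begin{enumerate}
\item[\textup{(i)}] $P$ and $Q$ are orthogonal projectors, $\range(P)=\ker W^\top$,
and $\|Qv\|=\|W^\top v\|_{(W^\top MW)^{-1}}$ for all $v$.
\item[\textup{(ii)}] $\widehat M$ is symmetric positive semidefinite with range
$\range(P)$. For each $\ell\geq1$, there are $\xi_1,\dots,\xi_\ell$ between its
extreme nonzero eigenvalues such that
\[
b-Mx^{[\mathrm D]}_\ell
=(I-\widehat M/\xi_\ell)\cdots(I-\widehat M/\xi_1)\,P(b-Mz_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Q^2=Q$ and $\ker Q=\ker W^\top$, and the matrix
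$M^{-1}Q=W(W^\top MW)^{-1}W^\top$ is symmetric. Thus $Q$ is an orthogonal projector
and $\|Qv\|^2=v^\top M^{-1}Qv$, which gives~(i).

The same symmetry gives $\widehat M=MP^\top=PMP^\top$, and
$\range(\widehat M)=\range(P)$ because $M$ is invertible. The initial residual
$P(b-Mz_0)$ lies in $\range(P)$, and hence so do all residuals and search
directions. The vectors $z_\ell-z_0$ are therefore the CG iterates, started at
zero, for the SPD restriction of $\widehat M$ to $\range(P)$ with right-hand side
$P(b-Mz_0)$. Now apply~\eqref{eq:cgritz}, noting that
$b-Mx^{[\mathrm D]}_\ell=b-Qb-MP^\top z_\ell=Pb-\widehat Mz_\ell$.
\end{proof}

\section{PCG and deflated CG for the perturbed system}
\label{sec:pert}

Let $E\neq0$ be symmetric and $1\leq k\leq n-1$. From now on,
\[
M:=A(t)=A+tE,\qquad W:=S_k,
\]
and we suppress the dependence on $t$ of the objects in Section~\ref{sec:def}. The
scaled spectral preconditioner is
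\[
U:=I+S_k\bigl(\sqrt\theta\,\Lambda_k^{-1/2}-I_k\bigr)S_k^\top.
\]
The PCG iterates are $x^{[\mathrm P]}_m:=Uy_m$, where $y_m$ are the CG iterates for
$UMUy=Ub$ started at $y_0$. The errors to be compared are
\[
\eP_m:=\|x^\ast-x^{[\mathrm P]}_m\|_{A(t)},\qquad
\eD_\ell:=\|x^\ast-x^{[\mathrm D]}_\ell\|_{A(t)}.
\]
Two assumptions are in force in the whole section.

\begin{assumption}\label{ass:par}
The parameters satisfy $\theta\in[\lambda_n,\lambda_k]$,
$0<t^\ast<\lambda_n/\|E\|_2$, and $t\in[0,t^\ast]$.
\end{assumption}

\begin{assumption}\label{ass:init}
The initial guesses satisfy $Uy_0=z_0$ and $S_k^\top r_0=0$, where $r_0:=b-Az_0$.
\end{assumption}

Define
\[
\mu:=\lambda_n-t^\ast\|E\|_2>0,\qquad
\nu:=\lambda_k+t^\ast\|E\|_2,\qquad
q:=\frac{\nu}{\mu}-1>0.
\]
Then $M\succeq\mu I$, so $M$ is SPD. With
$\widehat\lambda_{k+1}(t),\dots,\widehat\lambda_n(t)$ denoting the nonzero
eigenvalues of $\widehat M$, let
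\[
\alpha=\alpha(t,\theta):=\max_{k+1\leq i\leq n}|\widehat\lambda_i(t)-\theta|.
\]

\subsection{The preconditioned operator and its compression}

We describe both methods in terms of
\[
T:=MU^2,\qquad G:=I-T/\theta,\qquad r:=b-Mz_0=r_0-tEz_0.
\]
Since $0<\theta\leq\lambda_k$, the matrix $U$ is SPD and $\|U\|_2\leq1$. The
eigenvalues $\theta,\lambda_{k+1},\dots,\lambda_n$ of $UAU$ lie in
$[\lambda_n,\lambda_k]$, and $\|tUEU\|_2\leq t^\ast\|E\|_2$. Hence $B:=UMU$
satisfies
\begin{equation}\label{eq:B}
\mu I\preceq B\preceq\nu I,\qquad UT=BU,\qquad
\|Uv\|_{B^{-1}}=\|v\|\quad\text{for all }v,
\end{equation}
where the two identities are immediate from the definitions.

\begin{lemma}\label{lem:T}
Under Assumptions~\ref{ass:par} and~\ref{ass:init}:
\begin{enumerate}
\item[\textup{(i)}] $T$ is self-adjoint, and $\|I-T/\xi\|\leq q$ for every
$\xi\in[\mu,\nu]$;
\item[\textup{(ii)}] $\eP_m=\min_{p\in\mathbb P_m(0)}\|p(T)r\|$;
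\item[\textup{(iii)}] the nonzero eigenvalues of $\widehat M$ lie in $[\mu,\nu]$,
and every $v\in\range(P)$ satisfies $\widehat Mv=PTv$ and
$\|PGv\|\leq(\alpha/\theta)\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M^{-1}T=U^2$ is symmetric, so $T$ is self-adjoint. By~\eqref{eq:B}, $T$
is similar to $B$ and has its spectrum in $[\mu,\nu]$. For
$\lambda,\xi\in[\mu,\nu]$, we have $|1-\lambda/\xi|\leq(\nu-\mu)/\mu=q$. This
proves~(i).

The preconditioned system has initial residual $Ur$, and
$\eP_m=\|B^{-1}Ub-y_m\|_B$. So~(ii) follows from~\eqref{eq:cgmin}, since
$\|p(B)Ur\|_{B^{-1}}=\|p(T)r\|$ by~\eqref{eq:B}.

If $v\in\range(P)=\ker S_k^\top$, then $Uv=v$, and so $\widehat Mv=PTv$. The
restriction of $\widehat M$ to $\range(P)$ is thus the compression of $T$. It is
self-adjoint, and its eigenvalues $\widehat\lambda_i(t)$ are Rayleigh quotients of
$T$, so they lie in $[\mu,\nu]$. Finally, $PGv=(I-\widehat M/\theta)v$, and this
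operator has norm $\alpha/\theta$ on $\range(P)$.
\end{proof}

\subsection{Perturbation bounds}

The smallness of $t$ is exploited through the next lemma only. Its constants are
\begin{equation}\label{eq:constants}
\beta:=\frac{\|r_0\|_2+t^\ast\|E\|_2\|z_0\|_2}{\mu^{1/2}},\qquad
c:=\frac{\nu^{1/2}\|E\|_2}{\mu^{3/2}}.
\end{equation}

\begin{lemma}\label{lem:small}
Under Assumptions~\ref{ass:par} and~\ref{ass:init},
\[
\|r\|\leq\beta,\qquad
\|Qr\|\leq\frac{\beta t}{t^\ast},\qquad
\|GQ\|=\|QG\|\leq\frac{\mu}{\theta}\,ct\leq ct.
\]
\end{lemma}

\begin{proof}
From $M\succeq\mu I$ and Lemma~\ref{lem:def}(i), every $v$ satisfies
\[
\|v\|\leq\mu^{-1/2}\|v\|_2,\qquad \|Qv\|\leq\mu^{-1/2}\|S_k^\top v\|_2.
\]
The first inequality gives $\|r\|\leq\beta$. Assumption~\ref{ass:init} and the
identity $S_k^\top AU^2=\theta S_k^\top$ yield
\[
S_k^\top r=-t\,S_k^\top Ez_0,\qquad
S_k^\top G=-\frac t\theta\,S_k^\top EU^2.
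\]
The second inequality then gives the bounds on $\|Qr\|$ and $\|QG\|$, because
$\|U^2v\|_2\leq\|Uv\|_2\leq\nu^{1/2}\|v\|$ by~\eqref{eq:B}. Lastly, $GQ$ is the
adjoint of $QG$, and $\mu\leq\theta$.
\end{proof}

\subsection{Comparison of the energy-norm errors}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:par} and~\ref{ass:init} hold, and let
$\gamma_1:=c\beta^2(c+2/t^\ast)$ and $\gamma_2:=2c^2\beta^2$, with $\beta$ and $c$
as in~\eqref{eq:constants}. Then, for every $\ell\geq1$,
\begin{equation}\label{eq:main}
\bigl\|x^\ast-x^{[\mathrm P]}_{\ell+1}\bigr\|_{A(t)}^2
\leq\frac{\alpha(t,\theta)^2}{\theta^2}\,
\bigl\|x^\ast-x^{[\mathrm D]}_{\ell}\bigr\|_{A(t)}^2
+\bigl(\gamma_1q^{2\ell}+\gamma_2\,\ell\,q^{2\ell-1}\bigr)t^2.
\end{equation}
\end{theorem}

\begin{proof}
We first write the deflated residual as a product of projected factors, then remove
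the projections, and finally take norms.

\smallskip
\emph{Step 1: the deflated residual.}
Take $\xi_1,\dots,\xi_\ell$ from Lemma~\ref{lem:def}(ii). They lie in $[\mu,\nu]$
by Lemma~\ref{lem:T}(iii), so the operators $F_j:=I-T/\xi_j$ satisfy
$\|F_j\|\leq q$. Define
\[
d_0:=Pr,\qquad d_j:=PF_jd_{j-1},\quad j=1,\dots,\ell.
\]
Each $d_j$ lies in $\range(P)$, so $d_j=(I-\widehat M/\xi_j)d_{j-1}$ by
Lemma~\ref{lem:T}(iii). Hence $\eD_\ell=\|d_\ell\|$, and $\|d_j\|\leq q^j\beta$ for
all $j$.

\smallskip
\emph{Step 2: removing the projections.}
Since $F_j=(1-\theta/\xi_j)I+(\theta/\xi_j)G$ and $Qd_{j-1}=0$,
\[
F_jd_{j-1}=d_j+QF_jd_{j-1}=d_j+\frac{\theta}{\xi_j}\,QGd_{j-1}.
\]
Multiply this identity by $G$, which commutes with $F_j$. It follows that the
vectors $w_j:=F_j\cdots F_1Gr-Gd_j$ satisfy
\begin{equation}\label{eq:recurrence}
w_0=GQr,\qquad w_j=F_jw_{j-1}+\frac{\theta}{\xi_j}\,GQG\,d_{j-1}.
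\end{equation}
Because $Q=Q^2$, Lemma~\ref{lem:small} gives
\[
\|w_0\|\leq\|GQ\|\,\|Qr\|\leq\frac{c\beta t^2}{t^\ast},\qquad
\frac{\theta}{\xi_j}\,\|GQG\|\leq\frac{\mu^2}{\xi_j\theta}\,c^2t^2\leq c^2t^2.
\]
Thus $\|w_j\|\leq q\|w_{j-1}\|+c^2\beta q^{j-1}t^2$, and by induction
\begin{equation}\label{eq:w}
\|w_\ell\|\leq c\beta\Bigl(\frac{q^\ell}{t^\ast}+c\,\ell\,q^{\ell-1}\Bigr)t^2.
\end{equation}

\smallskip
\emph{Step 3: taking norms.}
The polynomial $p(\lambda)=\prod_{j=1}^\ell(1-\lambda/\xi_j)$ and its product with
$1-\lambda/\theta$ both belong to $\mathbb P_{\ell+1}(0)$. By
Lemma~\ref{lem:T}(ii),
\begin{equation}\label{eq:two}
\eP_{\ell+1}\leq\|p(T)r\|\leq q^\ell\beta,\qquad
\eP_{\ell+1}\leq\|p(T)Gr\|\leq\|Gd_\ell\|+\|w_\ell\|.
\end{equation}
By Pythagoras' theorem, Lemma~\ref{lem:T}(iii), and Lemma~\ref{lem:small},
\begin{equation}\label{eq:pyth}
\|Gd_\ell\|^2=\|PGd_\ell\|^2+\|QGd_\ell\|^2
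\leq\Bigl(\frac{\alpha^2}{\theta^2}+c^2t^2\Bigr)(\eD_\ell)^2.
\end{equation}
Nonnegative numbers with $x\leq y+z$ satisfy
$x^2\leq xy+xz\leq\frac12(x^2+y^2)+xz$, that is, $x^2\leq y^2+2xz$. Applied to the
second bound in~\eqref{eq:two}, this gives
\begin{equation}\label{eq:last}
(\eP_{\ell+1})^2\leq\frac{\alpha^2}{\theta^2}(\eD_\ell)^2
+c^2t^2(\eD_\ell)^2+2\,\eP_{\ell+1}\|w_\ell\|.
\end{equation}
In the last two terms, bound $\eD_\ell$ and $\eP_{\ell+1}$ by $q^\ell\beta$ and
use~\eqref{eq:w}. The result is~\eqref{eq:main}.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~3.8]{DGMOb}. That result
asserts~\eqref{eq:main}, with the same $\alpha$ and with $q$ written $q_k$, for
\emph{some} $t^\ast\in(0,\lambda_n/\|E\|_2)$ and some $\gamma_1,\gamma_2>0$, when
$1\leq\ell\leq n-k$. It assumes in addition that $\|E\|_F=1$, that the eigenvalues
of $A$ are simple, and that $\theta$ stays at distance at least $\delta>0$ from
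$\lambda_{k+1},\dots,\lambda_n$. Here \emph{every} $t^\ast$ in that interval is
admissible. The constants $\gamma_1$ and $\gamma_2$ are independent of $\ell$, $t$,
and $\theta$, and they involve neither the dimension nor a spectral gap. They may
be enlarged freely, so they can be taken positive and, by maximizing over $k$,
independent of $k$.

The proof also compares the errors themselves. Combining
\eqref{eq:w}--\eqref{eq:pyth} gives
\begin{equation}\label{eq:unsquared}
\eP_{\ell+1}\leq\Bigl(\frac{\alpha^2}{\theta^2}+c^2t^2\Bigr)^{1/2}\eD_\ell
+c\beta\Bigl(\frac{q^\ell}{t^\ast}+c\,\ell\,q^{\ell-1}\Bigr)t^2.
\end{equation}
For example, if deflated CG has converged at iteration $\ell$,
then~\eqref{eq:unsquared} bounds the squared PCG error at iteration $\ell+1$ by a
term of order $t^4$, whereas~\eqref{eq:main} gives order $t^2$.

The leading factor in~\eqref{eq:main} is shown in~\cite{DGMOb} to be less than one
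for small $t$ when $\theta=\lambda_k$, and when $\theta=(\lambda_k+\lambda_n)/2$ is
not a nondeflated eigenvalue. The next proposition extends this to all scalings
between these two values and to the whole range of $t$.

\begin{proposition}
Under Assumptions~\ref{ass:par} and~\ref{ass:init}, if
$\theta\geq(\lambda_k+\lambda_n)/2$, then $\alpha(t,\theta)/\theta<1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:T}(iii),
$0<\widehat\lambda_i(t)\leq\nu<\lambda_k+\lambda_n\leq2\theta$. Hence
$|\widehat\lambda_i(t)-\theta|<\theta$ for $i=k+1,\dots,n$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved the comparison theorem of~\cite{DGMOb} from two classical properties of
CG and the recurrence~\eqref{eq:recurrence}. The argument explains the additional
PCG iteration: it supplies the factor $G$ that turns the first-order defect $QG$
into the second-order defect $GQG$. Under Assumptions~\ref{ass:par}
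and~\ref{ass:init}, the bound also covers repeated eigenvalues, an extension
proposed in~\cite{DGMOb}, and its remainder depends on $E$ only through $\|E\|_2$.

As in~\cite{DGMOb}, the remainder grows geometrically with $\ell$ when $q>1$,
because each factor $I-T/\xi_j$ is bounded separately. Estimating products of these
factors from the actual Ritz values might give a bound that remains informative at
later iterations.

\end{document}
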